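# Exactly Conserved Qubits in Damped Quantum Oscillators with Nonquadratic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\nu$ quantum oscillators coupled linearly to Markovian vacuum fields. The coupling matrix has full column rank, so that no combination of positions and momenta escapes the noise. With the coupling fixed, the memory decoherence time is maximized over the Hamiltonian, which need not be quadratic or bounded. For every such coupling, we construct a time-invariant Hamiltonian under which the Pauli operators of a qubit are exact integrals of motion. Whether the mean photon number can remain bounded depends on the ratio of the phase volume contraction rate $\kappa$ to the noise rate $\gamma_1$ of the quietest mode. If $\nu\geqslant2$ and $\kappa/\gamma_1>2\pi\nu/(\nu-1)$, it can, and the decoherence time is infinite at zero error. If $\kappa/\gamma_1<\ln 3$, then at sufficiently high fidelity the best decoherence time is of the order of the logarithm of the photon budget, even for time-varying Hamiltonians. In particular, at bounded mean photon number, eight identical lossy cavities can hold a qubit forever without measurements, resets or engineered reservoirs, whereas one cavity cannot.

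## I. INTRODUCTION

A quantum memory has to retain observables which do not commute. An isolated system with zero Hamiltonian does so perfectly, but coupling to external fields makes the observables drift. For open quantum harmonic oscillators (OQHOs), Vladimirov and Petersen [1] quantified this drift by a mean-square deviation and defined the decoherence time as the moment when it crosses a given level. They posed the problem of maximizing this time and solved it, for a given coupling, over quadratic Hamiltonians in a high-fidelity approximation. Subsequent work treats finite-level systems [2], partial isolation and networks [3], [4], and optimality conditions at finite fidelity levels [5].

Behind this problem is the question of whether a Hamiltonian can restore exact noncommuting integrals of motion once the coupling is given. The known criteria require the noise to miss part of the system. In finite dimensions, a conserved Pauli operator must commute with all the coupling operators [6]. For oscillators with quadratic Hamiltonians, decoherence-free observables exist only if some combination of positions and momenta is free of noise [7], [8].

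Otherwise, one settles for approximate protection. The Gottesman-Kitaev-Preskill (GKP) code [9] can be stabilized by engineered dissipation [10] or by a thermal bath adapted to a stabilizer Hamiltonian [11]. General error bounds for autonomous correction are given in [12]. Closest to our setting is the quantum refrigerator of Ben-Or, Gottesman and Hassidim [13], which uses only unitary gates and lets the noise itself remove entropy. Its storage time is exponential in the number of physical qubits. For depolarizing noise, the accumulation of entropy limits that time to a logarithm [14].

The present paper keeps the linear coupling of [1], assumes that it has full column rank, and lifts the restriction to quadratic Hamiltonians. We show that a qubit can then always be conserved *exactly*, by a time-invariant Hamiltonian and with a fixed number of modes (Theorem 1). The price is a steady production of entropy, which no Hamiltonian can avoid (Theorem 2). Sufficient damping removes this entropy and gives an infinite decoherence time at bounded mean photon number. With insufficient damping, the optimal high-fidelity decoherence time is logarithmic in the photon budget. For one qubit and at least two modes, the two conditions differ by a factor of at most $4\pi/\ln3$ (Theorem 3).

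The construction combines the subsystem form of the GKP code [15], [16] with the refrigeration idea of [13]. The conserved observables are bounded nonlinear functions of the positions and momenta. The Hamiltonians have rapidly growing eigenvalues, and we make no claim about implementing them: the results concern what the Markovian model permits.

## II. OPEN QUANTUM OSCILLATOR WITH A GENERAL HAMILTONIAN

Let $X:=(q_1,p_1,\ldots,q_\nu,p_\nu)^{\rm T}$ consist of the positions and momenta on $\mathfrak H_0:=L^2(\mathbb R^\nu)$, so that $[X,X^{\rm T}]=2i\Theta$, with $\Theta:=\frac12I_\nu\otimes\mathbf J$ and $\mathbf J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The operators $NX$, where $N\in\mathbb R^{m\times2\nu}$, couple the system to a vacuum quantum Wiener process $W$ with Ito matrix $I_m+iJ$, where $J:=I_{m/2}\otimes\mathbf J$. The Hamiltonian $\frac12X^{\rm T}RX$ gives the OQHO of [1]:

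$$
{\rm d}X=AX{\rm d}t+B{\rm d}W,\qquad A=2\Theta(R+N^{\rm T}JN),\qquad B=2\Theta N^{\rm T}.\tag{1}
$$

For a general Hamiltonian $H$, the reduced Heisenberg dynamics have the generator

$$
\mathcal G(\zeta)=i[H,\zeta]+\mathcal D(\zeta),\qquad 
\mathcal D(\zeta):=\sum_{\ell=1}^{m/2}\Big(L_\ell^\dagger\zeta L_\ell-\tfrac12\{L_\ell^\dagger L_\ell,\zeta\}\Big),\tag{2}
$$

where $L_\ell:=(NX)_{2\ell-1}+i(NX)_{2\ell}$. The reduced state $\rho(t)=\Phi_t(\rho_0)$ obeys the dual master equation.

Throughout, $\operatorname{rank}N=2\nu$. By Williamson's theorem, the canonical variables can be chosen so that

$$
N^{\rm T}N=\tfrac12\operatorname{diag}(\gamma_1,\ldots,\gamma_\nu)\otimes I_2,\qquad 0<\gamma_1\leqslant\dots\leqslant\gamma_\nu.\tag{3}
$$

Put $a_j:=(q_j+ip_j)/\sqrt2$ and $\mathcal N:=\sum_ja_j^\dagger a_j$, and write $L_\ell=\sum_j(\alpha_{\ell j}a_j+\beta_{\ell j}a_j^\dagger)$. The phase volume contraction rate in (1) does not depend on $R$:

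$$
\kappa:=-\operatorname{Tr}A=\sum_\ell[L_\ell,L_\ell^\dagger]=\sum_{\ell,j}\big(|\alpha_{\ell j}|^2-|\beta_{\ell j}|^2\big)\leqslant\sum_j\gamma_j.\tag{4}
$$

For independent lossy cavities, $L_j=\sqrt{\gamma_j}\,a_j$, and (4) holds with equality.

We now specify the evolutions to be compared. A *Schwartz operator* is one whose integral kernel is a Schwartz function. An evolution is *regular* if $H(t)$ is piecewise constant and each of its values is a quadratic Hamiltonian plus a self-adjoint Schwartz operator $V$. Regular evolutions propagate Schwartz operators piecewise smoothly in both pictures. Indeed, the part with $V=0$ acts on Weyl transforms by a linear change of variables and a Gaussian factor, while $[V,\cdot]$ is bounded in each of the weighted Sobolev norms defining the Schwartz topology.

An evolution $\Phi$ is *admissible* if there are regular evolutions $\Phi^{(n)}$ with $\Phi_t^{(n)}(\rho)\to\Phi_t(\rho)$ in trace norm for all $t$ and $\rho$. No bound is placed on the strength or speed of the control.

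For unbounded time-invariant Hamiltonians, we use the following results of Davies [17] (see also [18]). Suppose that

$$G:=-iH-\tfrac12\sum_\ell L_\ell^\dagger L_\ell,$$

defined on a dense space $\mathfrak C$ of Schwartz functions in the domain of $H$, has a closure which generates a contraction semigroup. If the terms $L_\ell\rho L_\ell^\dagger$ of the master equation are multiplied by $r\in(0,1)$, then it generates a semigroup for which the operators $|\phi\rangle\langle\psi|$, with $\phi,\psi\in\mathfrak C$, span a core. The strong limit as $r\uparrow1$ is the *minimal solution* $\Phi_t$, a semigroup of completely positive trace-nonincreasing maps. If it preserves the trace, then the same operators span a core for its generator, and it is the unique solution. In this case, we call $H$ *well posed*.

A well-posed Hamiltonian gives an admissible evolution: compress $H$ to increasing finite-dimensional subspaces of $\mathfrak C$ whose union is a core for $G$, and apply the Trotter-Kato theorem. Also, whether or not the trace is preserved,

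$$
\operatorname{Tr}\zeta\rho(t)-\operatorname{Tr}\zeta\rho_0=\int_0^t\operatorname{Tr}\mathcal G(\zeta)\rho(t')\,{\rm d}t'\tag{5}
$$

for $\zeta=|\phi\rangle\langle\psi|$ with $\phi,\psi\in\mathfrak C$. To see this, note that $\mathcal G(\zeta)$ is bounded, verify the corresponding identity on the core for $r<1$, and let $r\uparrow1$.

## III. DEVIATION FROM INITIAL CONDITION

A register of $s$ qubits is a factorization $\mathfrak H_0=\mathbb C^d\otimes\mathfrak G$, with $d:=2^s$. Let $Z_\mu$, $1\leqslant\mu\leqslant d^2-1$, be the nontrivial tensor products of Pauli matrices on $\mathbb C^d$, and let $\operatorname{av}$ denote the average over $\mu$. An unknown register content is modelled by an initial state $\rho_0=d^{-1}I_d\otimes\eta$. As in [1], [2], the deviation from the initial condition is measured in the mean-square sense. Since $Z_\mu^2=I$, it can be expressed through the reduced dynamics:

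$$
\Delta(t):=\operatorname{av}\mathbf E\big(Z_\mu(t)-Z_\mu(0)\big)^2=2-2\operatorname{av}\operatorname{Tr}\big(Z_\mu\Phi_t(Z_\mu\rho_0)\big).\tag{6}
$$

The right-hand side defines $\Delta$ for every admissible evolution. Let $E(t):=\operatorname{Tr}\mathcal N\rho(t)$ be the mean photon number. For a fidelity parameter $\epsilon\geqslant0$ and a photon budget $E_*$, the decoherence time is

$$
\tau:=\inf\{t\geqslant0:\ \Delta(t)>\epsilon\ \text{ or }\ E(t)>E_*\},\tag{7}
$$

with $\inf\emptyset:=+\infty$. For fixed $N$ and $s$, we denote by $\tau_*(\epsilon,E_*)$ its supremum over registers, states $\eta$ and admissible evolutions.

In what follows, $\|\cdot\|$ is the vector or operator norm, $\|\cdot\|_2$ is the Hilbert-Schmidt norm, and $C$ denotes finite constants which may change from line to line.

## IV. NONCOMMUTING INTEGRALS OF MOTION

We use the GKP register in its Zak transform representation [9], [15], [16]. With $\Xi:=(-\frac{\sqrt\pi}2,\frac{\sqrt\pi}2)^2$, the formula

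$$
\psi\mapsto\Big(\pi^{-1/4}\sum_{j\in2\mathbb Z+k}{\rm e}^{-ij\sqrt\pi v}\,\psi(u+j\sqrt\pi)\Big)_{k=0,1},\qquad(u,v)\in\Xi,\tag{8}
$$

defines a unitary map of $L^2(\mathbb R)$ onto $\mathbb C^2\otimes L^2(\Xi)$. Two anticommuting Pauli operators of the first factor are

$$
\operatorname{sgn}\cos(\sqrt\pi q),\qquad\operatorname{sgn}\cos(\sqrt\pi p).\tag{9}
$$

Smooth functions on $\mathbb R^2$ which vanish outside $\Xi$ correspond to Schwartz functions $\psi$. On them,

$$
q=I_2\otimes(u+i\partial_v),\qquad p=I_2\otimes(-i\partial_u).\tag{10}
$$

Thus the noise can reach the qubit only through the boundary of $\Xi$. The task of the Hamiltonian is to make this boundary inaccessible.

Apply (8) to the first $s$ modes, so that $\mathfrak G=L^2(\Xi^s)\otimes L^2(\mathbb R^{\nu-s})$. Let $\mathfrak D'$ be the space of smooth functions on $\mathbb R^{2s}$ vanishing outside $\Xi^s$, and let $\mathfrak D$ be its algebraic tensor product with the Schwartz space of the other modes. By (10), any polynomial in $X$ acts on $\mathbb C^d\otimes\mathfrak D$ through the second factor alone and preserves this space. We will often omit the factor $I_d$.

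A *Lyapunov basis with exponent* $\lambda\in\mathbb R$ is an orthonormal basis $f_1,f_2,\ldots\in\mathfrak D$ of $\mathfrak G$, together with numbers $1\leqslant V_j\to\infty$, such that

$$
\mathcal N\preccurlyeq CK,\qquad\sum_{\ell,j}|\langle f_j,L_\ell f_k\rangle|^2(V_j-V_k)\leqslant\lambda V_k+C\quad\text{for all }k.\tag{11}
$$

Here $K:=\sum_jV_j|f_j\rangle\langle f_j|$, and the first inequality is between quadratic forms on the span of the basis.

The second inequality concerns only a classical Markov chain. The next lemma converts it into a quantum Lyapunov inequality of the kind used in [19], by the method of perturbed test functions [20].

**Lemma 1.** *Suppose there is a Lyapunov basis with exponent $\lambda\ne0$. Then there are frequencies $0<\omega_1<\omega_2<\dots$, tending to infinity, such that*

$$
H:=I_d\otimes\sum_j\omega_j|f_j\rangle\langle f_j|\tag{12}
$$

*is well posed, its evolution has the form $\Phi_t={\rm id}\otimes\Psi_t$, and, for all initial states and all $t\geqslant0$,*

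$$
E(t)\leqslant C\big(1+{\rm e}^{\lambda t}\operatorname{Tr}K\rho_0\big).\tag{13}
$$

*Proof.* For $M>0$, let $O_M:=M-\min(K,M)$, which has finite rank, and put $b^M_{jk}:=\langle f_j,\mathcal D(O_M)f_k\rangle$. By (11), the norms $\|K^{1/2}L_\ell f_j\|$ are finite. Since $\mathcal D(I)=0$, each $b_{jk}^M$ converges as $M\to\infty$, and

$$
|b^M_{jk}|\leqslant c_{jk}:=\sum_\ell\Big(\|K^{1/2}L_\ell f_j\|\,\|K^{1/2}L_\ell f_k\|+\tfrac12(V_j+V_k)\|L_\ell f_j\|\,\|L_\ell f_k\|\Big).
$$

With $n_j:=\|(\mathcal N+1)f_j\|$, choose the frequencies successively so large that

$$
\sum_j\frac{n_j^2}{\omega_j^2}<\infty,\qquad\sum_{j\ne k}\frac{c_{jk}n_jn_k}{|\omega_j-\omega_k|}<\infty.\tag{14}
$$

This is possible because each new frequency forms only finitely many pairs with the earlier ones.

By the first condition and the Cauchy-Schwarz inequality, $\mathcal N$ is $H$-bounded with relative bound zero. Hence so is $\sum L_\ell^\dagger L_\ell$. The dissipative operator $G$ therefore generates a contraction semigroup, with the same domain as $H$ and with the core $\mathfrak C:=\mathbb C^d\otimes\operatorname{span}\{f_j\}$. On $\mathfrak C$, the operators $G$ and $L_\ell$ commute with every $Z_\mu$. Consequently, the minimal solution commutes with left and right multiplication by $Z_\mu$, that is, $\Phi_t={\rm id}\otimes\Psi_t$.

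It remains to prove trace preservation and (13). Introduce the self-adjoint operators

$$
U_M:=\sum_{j\ne k}\frac{i\,b^M_{jk}}{\omega_j-\omega_k}|f_j\rangle\langle f_k|.
$$

Since $\|\mathcal D(|f_j\rangle\langle f_k|)\|\leqslant Cn_jn_k$, the second condition in (14) makes the series for $U_M$ and $\mathcal D(U_M)$ norm convergent and bounded uniformly in $M$. It also shows that $U_M$ has a norm limit $U$.

Apply $i[H,\cdot]$ to the partial sums of $U_M$ over $j,k\leqslant n$. The results converge, boundedly and strongly, to minus the off-diagonal part of the bounded operator $\mathcal D(O_M)$. Thus (5) extends to $\zeta=O_M+U_M$, with

$$
\mathcal G(O_M+U_M)=\sum_kb^M_{kk}|f_k\rangle\langle f_k|+\mathcal D(U_M).
$$

The number $-b_{kk}^M$ is the sum in (11) with every weight $V_j$, including $V_k$, replaced by $\min(V_j,M)$. It is at most $\lambda V_k+C$ if $V_k\leqslant M$, and is nonpositive otherwise. Hence the function

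$$
y_M(t):=M-\operatorname{Tr}(O_M+U_M)\rho(t)=\operatorname{Tr}\big(\min(K,M)-U_M\big)\rho(t)+M\big(1-\operatorname{Tr}\rho(t)\big)
$$

satisfies, with $C$ independent of $M$,

$$
y_M(t_2)-y_M(t_1)\leqslant\int_{t_1}^{t_2}\big(\lambda\operatorname{Tr}K\mathbf 1_{K\leqslant M}\rho(t)+C\big){\rm d}t,\qquad t_1\leqslant t_2.\tag{15}
$$

If $\operatorname{Tr}K\rho_0<\infty$, Gronwall's lemma bounds $y_M$ on compact intervals uniformly in $M$. This forces $\operatorname{Tr}\rho(t)=1$. Such initial states are dense, so $H$ is well posed.

Finally, let $M\to\infty$ in (15). The function $y:=\operatorname{Tr}(K-U)\rho$ satisfies ${\rm d}y\leqslant(\lambda y+C){\rm d}t$, whence $y(t)\leqslant{\rm e}^{\lambda t}y(0)+C({\rm e}^{\lambda t}-1)/\lambda$. Together with $\mathcal N\preccurlyeq CK$, this gives (13). ∎

The lemma does not contradict the irreducibility of the canonical commutation relations. The domain of $H$ is dense, but it is not a core for $q_1$ and $p_1$. Commutation of (9) with these operators on that domain does not imply commutation with the Weyl operators.

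## V. DISSIPATION AND PHOTON NUMBER GROWTH

We now construct Lyapunov bases. Split $L_\ell=L_\ell'+L_\ell''$, $\mathcal N=\mathcal N'+\mathcal N''$ and $\kappa=\kappa'+\kappa''$ into the contributions of the first $s$ modes and of the others. Put $\Gamma:=\gamma_1+\dots+\gamma_s$.

The first step is to find a state confined to $\Xi^s$ which produces entropy at a finite rate. The estimate rests on the monotonicity of quantum Fisher informations [21], and we prove the required case directly.

**Lemma 2.** *For any $0<\theta\leqslant1$ and $\delta>0$, there is a density operator $\sigma$ on $L^2(\Xi^s)$ with eigenvalues $\sigma_j>0$, an eigenbasis $e_j\in\mathfrak D'$, and finite moments of $\mathcal N'$ of all orders, such that the numbers $w_{jk}:=\sum_\ell|\langle e_j,L'_\ell e_k\rangle|^2$ satisfy*

$$
\sum_{j,k}w_{jk}\,\sigma_k\big((\sigma_k/\sigma_j)^\theta-1\big)\leqslant\theta\big(2\pi(1+\theta)\Gamma-\kappa'\big)+\delta.\tag{16}
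$$

*Proof.* Take unit vectors $\psi_0,\psi_1,\ldots\in C_c^\infty(\Xi^s)$ with dense span. Take closed cubes $\mathcal C_n$, centred at the origin, with $\operatorname{supp}\psi_n+\mathcal C_n\subset\Xi^s$. By (10), a phase space displacement by $z\in\mathcal C_n$ translates $\psi_n$ by $z$ and multiplies it by a smooth phase factor. Let $\varrho_{n,z}$ be the projection onto the displaced vector.

Choose real smooth functions $\chi_n$, supported in $\mathcal C_n$, with $\int\chi_n^2=1$ and $\chi_n(0)\ne0$. Define

$$
\sigma:=\sum_nc_n\int\chi_n(z)^2\varrho_{n,z}\,{\rm d}z=:\int\varrho\,{\rm d}\mathbf P.
$$

The weights $c_n>0$ have unit sum and decay so fast that the integral kernels converge with all derivatives. Then $\sigma$ has finite moments and its range lies in $\mathfrak D'$. A vector annihilated by $\sigma$ is orthogonal to all the $\psi_n$, so the eigenvalues are positive.

The commutator of a position or momentum with $\varrho_{n,z}$ is $\pm i$ times a partial derivative in $z$. Integration by parts gives $[L'_\ell,\sigma]=\int g_\ell\varrho\,{\rm d}\mathbf P$, where $g_\ell$ is a linear combination of the logarithmic derivatives of $\chi_n^2$. In view of (3),

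$$
\mathcal I:=\sum_\ell\int|g_\ell|^2{\rm d}\mathbf P=2\sum_nc_n\sum_{k=1}^s\gamma_k\int|\nabla_k\chi_n|^2{\rm d}z,
$$

where $\nabla_k$ is the gradient in the two coordinates of the $k$th mode.

Let $\psi_0$ be supported close to the origin, so that $\mathcal C_0$ nearly fills $\Xi^s$. Let $\chi_0$ approximate the normalized function $\prod_{j=1}^{2s}\cos(\sqrt\pi z_j)$ in $H_0^1(\Xi^s)$. Each integral $\int|\nabla_k\chi_0|^2$ is then close to $2\pi$. By taking $c_1,c_2,\ldots$ small, we obtain $\mathcal I\leqslant4\pi\Gamma+\delta$.

For an operator $Y$ with finitely many nonzero entries in the basis $e_j$, the Cauchy-Schwarz inequality yields

$$
\big|\operatorname{Tr}Y^\dagger[L'_\ell,\sigma]\big|^2\leqslant\int|g_\ell|^2{\rm d}\mathbf P\cdot\min\Big(\sum_{j,k}\sigma_k|Y_{jk}|^2,\ \sum_{j,k}\sigma_j|Y_{jk}|^2\Big).
$$

Bound the minimum by a convex combination, optimize over $Y$, and sum over $\ell$. This gives

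$$
\sum_{j,k}w_{jk}\frac{(1+y)(\sigma_k-\sigma_j)^2}{\sigma_k+y\sigma_j}\leqslant\mathcal I,\qquad y\geqslant0.\tag{17}
$$

For $\theta<1$, the standard integral representation of $x^\theta$ implies

$$
\phi(x):=x^{1+\theta}-(1+\theta)x+\theta=\int_0^\infty\frac{(1+y)(x-1)^2}{x+y}\cdot\frac{\sin\pi\theta}{\pi}\frac{y^{1+\theta}\,{\rm d}y}{(1+y)^3},
$$

where the second factor is a measure of mass $\theta(1+\theta)/2$. By (17),

$$\sum_{j,k}w_{jk}\,\sigma_j\phi(\sigma_k/\sigma_j)\leqslant\tfrac12\theta(1+\theta)\mathcal I.$$

For $\theta=1$, the same bound follows by letting $y\to\infty$ in (17). The left-hand side of (16) is obtained from the last sum by adding

$$\theta\sum_{j,k}w_{jk}(\sigma_k-\sigma_j)=\theta\sum_\ell\operatorname{Tr}\sigma[L_\ell'^\dagger,L'_\ell]=-\theta\kappa',$$

which proves (16). ∎

The bound (16) holds only on average over $k$, whereas (11) is needed for every basis vector. The remaining modes serve both to perform this averaging and to carry entropy away.

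**Lemma 3.** *If $1\leqslant s<\nu$, then a Lyapunov basis exists for every exponent*

$$
\lambda>\lambda_s:=\frac1{\nu-s}\Big(2\pi\,\frac{\nu-s+1}{\nu-s}\,\Gamma-\kappa\Big).\tag{18}
$$

*Proof.* Apply Lemma 2 with $\theta:=1/(\nu-s)$ and $\delta<\lambda-\lambda_s$, and fix $r>1$. For integers $y\geqslant0$, let $\Pi_y$ be the spectral projection of $\mathcal N''$ for the interval $[0,r^y/(r-1)]$. Put $\Pi_y:=0$ for $y<0$. The ranks $\pi_y:=\operatorname{Tr}\Pi_y$ increase strictly for $y\geqslant0$, and $r^{-y/\theta}\pi_y$ has a positive limit.

With $h_j:=\lfloor-\theta\log_r\sigma_j\rfloor$, define

$$
P_x:=\sum_j|e_j\rangle\langle e_j|\otimes(\Pi_{x-h_j}-\Pi_{x-h_j-1}),\qquad K:=\sum_{x\geqslant0}r^xP_x.
$$

The $P_x$ are mutually orthogonal finite-rank projections, with ranges in $\mathfrak D$, which sum to the identity.

By construction, $K\succcurlyeq(r-1)\mathcal N''$ and $K\succcurlyeq\sigma^{-\theta}/r$. Since $\sigma$ has finite moments, $(\mathcal N'+1)^{1/(2\theta)}(I_d\otimes\sigma)^{1/2}$ is bounded on $L^2(\mathbb R^s)$. Hence $(\mathcal N'+1)^{1/\theta}\preccurlyeq C\sigma^{-1}$, and operator monotonicity of $x^\theta$ gives $\mathcal N'\preccurlyeq C\sigma^{-\theta}$. This proves the first condition in (11).

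For the second condition, consider the operators

$$
D_x:=\sum_\ell\sum_{x'}(r^{x'-x}-1)P_xL_\ell^\dagger P_{x'}L_\ell P_x.
$$

The commutation relations give the fluxes across a photon number cutoff:

$$
\sum_\ell\|(I-\Pi_y)L''_\ell\Pi_y\|_2^2=\kappa_+\pi_y,\qquad\sum_\ell\|\Pi_yL_\ell''(I-\Pi_y)\|_2^2=\kappa_-\pi_y.
$$

Here $\kappa_+$ and $\kappa_-$ are the sums of $|\beta_{\ell j}|^2$ and $|\alpha_{\ell j}|^2$, respectively, over $\ell$ and $j>s$, so that $\kappa_--\kappa_+=\kappa''$.

In terms of the blocks $|e_j\rangle\langle e_j|\otimes(\Pi_y-\Pi_{y-1})$, the operator $L'_\ell$ changes only $j$, while $L''_\ell$ changes only $y$, by at most one. They therefore contribute to $\operatorname{Tr}D_x$ without cross terms:

$$
\operatorname{Tr}D_x=\sum_k\Big[(\pi_{x-h_k}-\pi_{x-h_k-1})\sum_jw_{jk}(r^{h_j-h_k}-1)+\kappa_+(r-1)\pi_{x-h_k}-\kappa_-(1-r^{-1})\pi_{x-h_k-1}\Big].
$$

We have $\sigma_k\leqslant r^{-h_k/\theta}\leqslant r^{1/\theta}\sigma_k$ and $r^{h_j-h_k}\leqslant r(\sigma_k/\sigma_j)^\theta$. The series $\sum w_{jk}\sigma_k$ and $\sum w_{jk}\sigma_k(\sigma_k/\sigma_j)^\theta$ converge by Lemma 2. Thus every $D_x$ is well defined, and dominated convergence gives

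$$
\lim_{x\to\infty}\frac{\operatorname{Tr}D_x}{\operatorname{Tr}P_x}
=\frac{\sum_{j,k}w_{jk}\,r^{-h_k/\theta}(r^{h_j-h_k}-1)}{\sum_kr^{-h_k/\theta}}
+\frac{\kappa_+(r-1)-\kappa_-(1-r^{-1})r^{-1/\theta}}{1-r^{-1/\theta}}.
$$

As $r\downarrow1$, the first term tends to the left-hand side of (16), by the same domination, and the second tends to $-\theta\kappa''$. The sum of these limits is at most $\lambda_s+\delta<\lambda$. We can therefore fix $r$ so that $\operatorname{Tr}D_x\leqslant\lambda\operatorname{Tr}P_x$ for all large $x$.

In the range of each nonzero $P_x$, take the discrete Fourier transform of an eigenbasis of $D_x$. All diagonal entries of $D_x$ in this basis equal $\operatorname{Tr}D_x/\operatorname{Tr}P_x$. Give these vectors the weight $r^x$. For any one of them, the sum in (11) is $r^x\operatorname{Tr}D_x/\operatorname{Tr}P_x$. This is at most $\lambda r^x$ apart from finitely many exceptions, which are absorbed in $C$. ∎

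When there is only one mode, an explicit basis can be used instead.

**Lemma 4.** *If $\nu=s=1$, then a Lyapunov basis exists for some $\lambda>0$.*

*Proof.* Let $y(u)$ increase from $0$ to $\pi$ on $|u|<\sqrt\pi/2$, with derivative $a$ proportional to $\exp(-1/(\frac\pi4-u^2))$. Regard $a$ as a function of $y$, and let primes denote derivatives in $y$. As $y\downarrow0$, the ratio $y/a$ is bounded, and the derivative of $a$ of order $n=0,1,2$ is $O(y^{1-n}\ln^2y)$. The same holds symmetrically at $\pi$.

The functions $g_j(u):=\sqrt{2a/\pi}\,\sin jy(u)$, $j\geqslant1$, form an orthonormal basis and vanish to infinite order at the endpoints. Take the basis $g_j(u)g_k(v)$ with weights $j^2+k^2$.

After the unitary change of variable from $u$ to $y$, the operator $\partial_u$ becomes $a\partial_y+a'/2$. This is bounded from $H^1_0(0,\pi)$ to $L^2$, so $\mathcal N\preccurlyeq CK$ by (10).

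Again by (10), the sum in (11) splits into a $u$-part and a $v$-part. Each is a sum of values of a form

$$\mathfrak q_j(g,\tilde g):=\int_0^\pi(\bar g'\tilde g'-j^2\bar g\tilde g)\,{\rm d}y$$

on fixed linear combinations of $g:=ja\cos jy+\frac12a'\sin jy$ and $\tilde g:=u\sin jy$, both of which lie in $H_0^1$. It suffices to show that the form is $O(j^2)$ on these two functions.

We have $g'=-j^2a\sin jy+\varsigma$, where $\varsigma:=\frac32ja'\cos jy+\frac12a''\sin jy$. The $L^2$-norms of $\varsigma$ and $a^{-1}\sin jy$ are $O(j)$. Direct calculation gives

$$
\begin{aligned}
\mathfrak q_j(g,g)&=-\int_0^\pi\big(j^4a^2\cos2jy+j^3(a^2)'\sin2jy\big){\rm d}y+O(j^2),\\
\mathfrak q_j(g,\tilde g)&=-\pi j^2+\int_0^\pi\big(\varsigma-\tfrac12ja'\cos jy\big)\frac{\sin jy}a\,{\rm d}y,\\
\mathfrak q_j(\tilde g,\tilde g)&=\int_0^\pi\frac{\sin^2jy}{a^2}\,{\rm d}y.
\end{aligned}
$$

The last two expressions are $O(j^2)$ by the norm bounds. So is the first, by integration by parts, since $a^2$ and $(a^2)'$ vanish at the endpoints and $(a^2)''$ is integrable. ∎

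**Theorem 1.** *Suppose $N$ has full column rank and $1\leqslant s<\nu$. Then, for every nonzero $\lambda$ satisfying (18), there is a well-posed time-invariant Hamiltonian $H\succ0$, with discrete spectrum and Schwartz eigenfunctions, which has the following properties.*

*(a) The evolution acts as the identity on the register formed by the operators (9) of the first $s$ modes. In particular, $\Delta(t)=0$ for all $t\geqslant0$.*

*(b) For any initial state supported on finitely many eigenspaces of $H$, there is a constant $C$ such that $E(t)\leqslant C(1+{\rm e}^{\lambda t})$ for all $t\geqslant0$.*

*(c) If $\lambda<0$, there is a state $\eta_\infty$ on $\mathfrak G$ such that $\varrho\otimes\eta_\infty$ is stationary, with finite mean photon number, for every register state $\varrho$.*

*For $\nu=s=1$, there is such a Hamiltonian satisfying (a) and (b) with some $\lambda>0$.*

*Proof.* Parts (a), (b) and the last assertion follow from Lemmas 1, 3 and 4. For (c), start from $d^{-1}I_d\otimes|f_1\rangle\langle f_1|$. By (b), the time averages of $\rho(t)$ lie in a set $\{\rho:\operatorname{Tr}\mathcal N\rho\leqslant C\}$, which is compact in trace norm. Any limit point, as the averaging horizon tends to infinity, is stationary and has the form $d^{-1}I_d\otimes\eta_\infty$. Hence $\Psi_t(\eta_\infty)=\eta_\infty$. The photon number bound follows from $\varrho\otimes\eta_\infty\preccurlyeq I_d\otimes\eta_\infty$. ∎

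By the Trotter-Kato argument of Section II, the finite-rank truncations of (12) make $\Delta$ tend to zero uniformly on bounded time intervals. The conservation law is thus a limit of dynamics with bounded Hamiltonians.

## VI. ENTROPY COST OF STORAGE

For any Hamiltonian, the system entropy decreases at a rate of at most $\kappa$; compare [22]. We show that holding a register adds a definite positive rate. As in [13], [14], this limits the storage time.

For $0\leqslant\epsilon<d/(d+1)$, put

$$c_d(\epsilon):=(1-\epsilon)\ln\big((d+1)(1-\epsilon)\big)>0.$$

**Theorem 2.** *Suppose $N$ has full column rank. Consider any admissible evolution, any register of dimension $d$, and any initial state $d^{-1}I_d\otimes\eta$. If $\Delta(T)\leqslant\epsilon<d/(d+1)$ at a time $T>0$, then*

$$
\nu+\nu\ln\Big(1+\frac{E(T)}\nu\Big)\geqslant\big(c_d(\epsilon)\gamma_1-\kappa\big)T-2\sqrt{\epsilon\,c_d(\epsilon)\gamma_1T}.\tag{19}
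$$

*Proof.* We first treat a regular evolution with the following Schwartz data. Let a state $\rho(t)$ and operators $\rho_\mu(t)$, with $-\rho\preccurlyeq\rho_\mu\preccurlyeq\rho$, solve the master equation. Let self-adjoint operators $O_\mu(t)$ solve $\dot O_\mu=-\mathcal G(O_\mu)$ and satisfy

$$
\|O_\mu\|\leqslant1,\qquad\Big\|\sum_\mu x_\mu O_\mu\Big\|\leqslant\sqrt{d-1}\,|x|,\quad x\in\mathbb R^{d^2-1},\tag{20}
$$

at time $T$, and hence, by contractivity, on $[0,T]$. The quantity $\varphi:=\operatorname{av}\operatorname{Tr}O_\mu\rho_\mu$ is constant in time.

For a Schwartz operator $Y$, define

$$
\mathcal Q(Y):=\sum_\ell\|[L_\ell,Y]\|_2^2=\tfrac12\sum_j\gamma_j\big(\|[q_j,Y]\|_2^2+\|[p_j,Y]\|_2^2\big).
$$

The equality follows from (3), because the maps $[X_j,\cdot]$ commute and are symmetric in the Hilbert-Schmidt inner product. In particular, $\mathcal Q(Y^\dagger)=\mathcal Q(Y)$.

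*Step 1: entropy production.* Fix $\delta>0$ and put

$$\xi:=\sqrt\rho,\qquad\xi_\delta:=\sqrt{\rho+\delta}-\sqrt\delta,\qquad g(x):=\ln(1+x/\delta),\qquad h(x):=x-\delta g(x).$$

The operator $\xi_\delta$ is Schwartz, and $0\preccurlyeq\xi_\delta\preccurlyeq\xi$. Consider the regularized entropy

$$S_\delta(\rho):=-\operatorname{Tr}\big(\rho\ln(\rho+\delta)+\delta g(\rho)\big).$$

Let $r_j$ be the eigenvalues of $\rho$, and now let $w_{jk}:=\sum_\ell|(L_\ell)_{jk}|^2$ in its eigenbasis. Pairs with $r_j=r_k=0$ are omitted below. The Hamiltonian does not contribute to the derivative of $S_\delta$, so

$$\dot S_\delta=\sum_{j,k}w_{jk}\,r_k\big(g(r_k)-g(r_j)\big).$$

Apply the inequality $x\ln(x/y)\geqslant(\sqrt x-\sqrt y)^2+x-y$ with $x=r_k+\delta$ and $y=r_j+\delta$. Together with (4), it gives

$$
\dot S_\delta\geqslant\mathcal Q(\xi_\delta)+\sum_{j,k}w_{jk}\big(h(r_k)-h(r_j)\big)=\mathcal Q(\xi_\delta)-\kappa\operatorname{Tr}h(\rho).\tag{21}
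$$

*Step 2: a register must vary over phase space.* Write $\rho_\mu=\xi T_\mu\xi$, with $\|T_\mu\|\leqslant1$. In the eigenbasis of $\rho$, the Cauchy-Schwarz and arithmetic-geometric mean inequalities give

$$
|\operatorname{Tr}O_\mu\rho_\mu|\leqslant\|\tfrac12\{O_\mu,\xi\}\|_2\,\|\tfrac12\{T_\mu,\xi\}\|_2\leqslant\|\tfrac12\{O_\mu,\xi\}\|_2.\tag{22}
$$

Hence the operators $Y_\mu:=\frac12\{O_\mu,\xi_\delta\}$ satisfy

$$\operatorname{av}\|Y_\mu\|_2^2\geqslant(\varphi-\|\xi-\xi_\delta\|_2)_+^2.$$

Let $|z\rangle$, $z\in\mathbb C^\nu$, be the coherent states, and let $\widehat Y(z):=\operatorname{Tr}Y\exp\sum_j(z_ja_j^\dagger-\bar z_ja_j)$ be the Weyl transform. With integration over $\pi^{-\nu}{\rm d}^{2\nu}z$, Plancherel's theorem gives

$$
\|Y\|_2^2=\int|\widehat Y|^2,\qquad\mathcal Q(Y)\geqslant\gamma_1\int|z|^2|\widehat Y|^2,\qquad\mathcal B(Y):=\int|\langle z|Y|z\rangle|^2=\int{\rm e}^{-|z|^2}|\widehat Y|^2.
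$$

Since $\langle z|Y_\mu|z\rangle=\operatorname{Re}\langle z|O_\mu\xi_\delta|z\rangle$, condition (20) implies

$$\sum_\mu\langle z|Y_\mu|z\rangle^2\leqslant(d-1)\langle z|\xi_\delta^2|z\rangle.$$

Integration over $z$ yields $\operatorname{av}\mathcal B(Y_\mu)\leqslant1/(d+1)$. Now use $x\geqslant1+\ln b-b\,{\rm e}^{-x}$ with $x=|z|^2$ and $b:=(d+1)(1-\epsilon)>1$. We obtain

$$
\operatorname{av}\mathcal Q(Y_\mu)\geqslant\gamma_1\Lambda_\delta,\qquad\Lambda_\delta:=\Big[(1+\ln b)\big(\varphi-\|\xi-\xi_\delta\|_2\big)_+^2-1+\epsilon\Big]_+.\tag{23}
$$

*Step 3: this variation must come from the state.* By (2),

$$\frac{\rm d}{{\rm d}t}\operatorname{Tr}\rho O_\mu^2=\sum_\ell\|[L_\ell,O_\mu]\xi\|_2^2=:v_\mu.$$

By (20) at time $T$ and (22) at time $0$, we have $\int_0^T\operatorname{av}v_\mu\,{\rm d}t\leqslant1-\varphi^2$. The Leibniz rule gives

$$
\mathcal Q(Y_\mu)^{1/2}\leqslant\mathcal Q(O_\mu\xi_\delta)^{1/2}\leqslant\mathcal Q(\xi_\delta)^{1/2}+v_\mu^{1/2}.
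$$

Apply the triangle inequality in $L^2$ over $t$ and $\mu$, and use (21) and (23):

$$
\Big(\gamma_1\int_0^T\Lambda_\delta\,{\rm d}t\Big)^{1/2}\leqslant\Big(S_\delta(\rho(T))-S_\delta(\rho(0))+\kappa\int_0^T\operatorname{Tr}h(\rho)\,{\rm d}t\Big)^{1/2}+\sqrt{1-\varphi^2}.\tag{24}
$$

The radicands are nonnegative.

*Step 4: removal of the regularizations.* The actual data are $\rho(0)=\rho_0$, $\rho_\mu(0)=Z_\mu\rho_0$ and $O_\mu(T)=Z_\mu$. They satisfy (20), since $\sum x_\mu Z_\mu$ is a traceless Hermitian matrix on $\mathbb C^d$ with squared Frobenius norm $d|x|^2$. Compress these data to finite photon number and divide $\rho(0)$, $\rho_\mu(0)$ by the trace of the compressed state. This preserves all the required inequalities and produces Schwartz data.

For fixed $\delta$, the quantities $S_\delta(\rho)$, $\operatorname{Tr}h(\rho)$ and $\|\xi-\xi_\delta\|_2^2$ are traces of Lipschitz functions of $\rho$ which vanish at zero. They are therefore bounded and continuous in trace norm. By dominated convergence, (24) passes to the actual data, and then to any admissible evolution, with $\varphi=1-\Delta(T)/2$. In particular, $\varphi>0$ and $\varphi^2\geqslant1-\epsilon$.

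We may assume $E(T)<\infty$. As $\delta\downarrow0$, we have $\operatorname{Tr}h(\rho)\to1$ and $\|\xi-\xi_\delta\|_2\to0$, while $S_\delta$ tends to the von Neumann entropy $S\geqslant0$. Hence

$$
\sqrt{c_d(\epsilon)\gamma_1T}\leqslant\sqrt{S(\rho(T))+\kappa T}+\sqrt\epsilon.
$$

The thermal state maximizes entropy at a given mean photon number, so $S(\rho(T))\leqslant\nu+\nu\ln(1+E(T)/\nu)$. Rearranging gives (19). ∎

The final observables enter the proof only through (20). The bound therefore remains valid if an arbitrary read-out channel is applied at time $T$ before $\Delta$ is evaluated.

## VII. MEMORY DECOHERENCE TIME MAXIMIZATION

**Theorem 3.** *Suppose $N$ has full column rank and the register is one qubit.*

*(a) If $\nu\geqslant2$ and*

$$
\kappa>\frac{2\pi\nu}{\nu-1}\,\gamma_1,\tag{25}
$$

*then there is a finite $E_0$ such that $\tau_*(\epsilon,E_*)=+\infty$ for all $\epsilon\geqslant0$ and $E_*\geqslant E_0$. This value is attained by a single time-invariant Hamiltonian.*

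*(b) If $0\leqslant\epsilon<2/3$ and $\kappa<c_2(\epsilon)\gamma_1$, which holds for all small $\epsilon$ when $\kappa<\gamma_1\ln3$, then*

$$
0<\liminf_{E_*\to\infty}\frac{\tau_*(\epsilon,E_*)}{\ln E_*}\leqslant\limsup_{E_*\to\infty}\frac{\tau_*(\epsilon,E_*)}{\ln E_*}\leqslant\frac{\nu}{c_2(\epsilon)\gamma_1-\kappa}.\tag{26}
$$

*Proof.* Condition (25) says that $\lambda_1<0$ in (18). Theorem 1 with $\lambda_1<\lambda<0$ and $\eta=|f_1\rangle\langle f_1|$ gives $\Delta\equiv0$ and bounded $E$, which proves (a).

For (b), Theorem 1 with a suitable $\lambda>0$ gives $\tau_*\geqslant\lambda^{-1}\ln(E_*/C-1)$ for large $E_*$. Conversely, every $T<\tau$ satisfies $\Delta(T)\leqslant\epsilon$ and $E(T)\leqslant E_*$. The upper bound then follows from (19). ∎

For one mode, $\kappa\leqslant\gamma_1$ by (4), while $c_2(0.04)>1.01$. Thus (26) applies to every one-mode coupling of full rank whenever $\epsilon\leqslant0.04$.

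If the matrix $A$ in (1) has a purely imaginary spectrum, which is the nondissipative case discussed in [1], then $\kappa=0$. In this case (26) applies for any number of modes and all $\epsilon<2/3$. For full-rank couplings, dissipation is therefore necessary for unlimited high-fidelity storage at bounded photon number, and enough of it is sufficient.

## VIII. INTERCONNECTION OF LOSSY CAVITIES

Consider oscillators which are driven by separate fields and joined by a direct energy coupling, now allowed to be nonquadratic. Their rates $\kappa$ add up, while $\gamma_1$ is the smallest of the individual noise rates. Hence any oscillator with a full-rank coupling can be brought into the regime (25) by attaching one sufficiently lossy cavity. For two cavities with loss rates $\gamma_1\leqslant\gamma_2$, the condition reads $\gamma_2>(4\pi-1)\gamma_1$. A ratio of $12$ is enough to hold a qubit forever in the better cavity.

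For $\nu$ identical cavities, $\kappa=\nu\gamma_1$ and $\Gamma=s\gamma_1$. For $s<\nu$, the inequality $\lambda_s<0$ becomes $(\nu-2\pi s)(\nu-s)>2\pi s$. By Theorem 1, and by Theorem 2 with $\epsilon=0$, the least number $\nu_{\min}(s)$ of identical lossy cavities which can store $s$ qubits exactly, for all time and at bounded mean photon number, satisfies

$$
\ln(2^s+1)\leqslant\nu_{\min}(s)\leqslant\big\lceil2\pi s+\tfrac32\big\rceil.
$$

The overhead per qubit is thus bounded by a constant, and $2\leqslant\nu_{\min}(1)\leqslant8$. The exact value of $\nu_{\min}(1)$, and the behaviour of $\tau_*$ for $\ln3\leqslant\kappa/\gamma_1\leqslant2\pi\nu/(\nu-1)$, are not determined here.
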